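# Instability, Repair, and a Square-Root Law for the Look-Ahead Levinson Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The look-ahead Levinson algorithm of Freund and Zha solves general Toeplitz systems by stepping over ill-conditioned leading principal submatrices, which it tries to recognize from local data. Its stability analysis was left open. We show that, in the standard model of floating-point arithmetic, the algorithm is exponentially unstable. A single rounding error can grow exponentially in the order $N$, although every accepted submatrix has condition number at most $N+1$. For a modified recurrence, we prove an error bound that is polynomial in $N$ and in the norms of the inverses of the accepted submatrices, whatever the step lengths. We then determine how much ill-conditioning local tests can miss. If a complex Toeplitz matrix of norm at most one has pivots bounded away from zero and bounded reflection coefficients, then its inverse has norm at most $\exp(\mathcal O(\sqrt{N\log N}))$. No symmetry or positivity is needed, and a similar bound holds for look-ahead steps of any length with bounded local data. The exponent $1/2$ is sharp: there are matrices of condition number at most 14 whose pivots and reflection coefficients are arbitrarily close to those of the identity, and which have a leading submatrix of condition number $\exp(\Omega(\sqrt N))$.

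## 1 Introduction

We consider linear systems

$$T_nx=b,\qquad T_n=[\,t_{i-j}\,]_{i,j=0,\dots,n},\tag{1.1}$$

with a complex Toeplitz matrix of order $N:=n+1\ge2$. The Levinson algorithm solves (1.1) in $\mathcal O(N^2)$ operations by passing through $T_0,T_1,\dots,T_n$. Look-ahead algorithms [5, 8, 9, 13] visit only some of these submatrices, which we call *accepted*. The approach rests on two expectations. The first is that the result is accurate if the accepted submatrices are well conditioned. The second is that well-conditioned submatrices can be recognized cheaply.

Freund and Zha [8] derived such an algorithm from recurrences for *formally biorthogonal polynomials* (FBOPs). It handles consecutive look-ahead steps, and its decisions use only Schur complements and recurrence coefficients, in place of the condition estimates of Chan and Hansen [5]. A rigorous stability analysis is named as future work in [8, Section 9]. In this paper, we examine both expectations.

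**The recurrences.** The first expectation fails for the algorithm in [8]. Consecutive look-ahead steps admit a parasitic solution, which can grow like $(1+\sqrt2)^{N/2}$ (Theorem 3.1). Hence, in the standard rounding model, the algorithm is not weakly stable in the sense of Bunch [3], even if all its decisions are correct. A recurrence that carries only two polynomials from step to step does not have this defect. For it we prove a polynomial error bound that is independent of the step lengths (Theorem 4.3).

**The decisions.** Let $\|T_n\|\le1$. Suppose that all pivots have modulus at least $1/K$, and that all reflection coefficients have modulus at most $K$, where $K\ge2$. These are the tests of [8] for steps of length one. The recurrences by themselves only give a bound on $\|T_n^{-1}\|$ that is exponential in $N$. We prove that

$$\|T_n^{-1}\|\le\exp\Big(C\sqrt{N\log K\,\log(NK)}\Big),\tag{1.2}$$

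with an absolute constant $C$. The same bound holds for arbitrary look-ahead steps of the modified algorithm, provided that their local quantities are bounded by $K$ (Theorem 5.3). The underlying fact is that a tiny singular value can escape the tests only if it is accompanied by many other small ones, and their number is limited by the determinant. For fixed $K$, the exponent in (1.2) is optimal up to the factor $\sqrt{\log N}$ (Theorem 6.1). Consequently, the worst-case precision that the modified algorithm needs on matrices passing these tests is $N^{1/2+o(1)}$ bits.

The closest earlier results are as follows. For positive definite matrices, a bound of the type (1.2) follows from Cybenko's estimates [7] and the Cauchy–Schwarz inequality, since the pivots then control the sum of the squared reflection coefficients. There is no such control in general, and we know of no earlier subexponential bound for indefinite or non-Hermitian matrices. Our Lemma 5.1 is a quantitative counterpart of the classical fact that null spaces of Toeplitz matrices are spanned by shifts of one polynomial; see [10, 12].

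Recurrences for pairs of polynomials are not new [9, 10, 13], and Algorithm 4.1 is a variant of them. Weakly stable look-ahead algorithms for Padé approximants and Hankel matrices are due to Cabay and Meleshko [4] and Beckermann [1]; see [13] for block Toeplitz matrices. The idea of controlling error propagation through the known determinant of a transfer matrix comes from that work. Stable fast Toeplitz solvers of a different type are discussed in [2, 6].

Section 2 fixes the notation. In Section 3, we prove the instability result, and in Section 4, we analyze the modified algorithm. The bound (1.2) is proved in Section 5, and its sharpness in Section 6. Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal P_m$ be the space of complex polynomials in $\lambda$ of degree at most $m$, with $\mathcal P_{-1}=\{0\}$. We identify a polynomial with its coefficient vector. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\sigma_k(A)$ for the $k$th *smallest* singular value of $A$, and $Z$ for the lower shift matrix. For vectors with two components, $v\wedge w:=v_1w_2-v_2w_1$. The letter $C$ denotes absolute constants, which may change from line to line.

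We use the standard model of floating-point arithmetic [11], in which each operation may commit a relative error of modulus at most $\mathbf u$.

### 2.2 FBOPs

Set $t_j:=0$ for $|j|>n$, and define a bilinear form on Laurent polynomials by $\langle\lambda^i,\lambda^j\rangle:=t_{i-j}$. If $T_{m-1}$ is nonsingular, there are unique monic polynomials $\varphi_m,\psi_m$ of degree $m$ with

$$\langle\lambda^i,\varphi_m\rangle=\langle\psi_m,\lambda^i\rangle=0,\qquad0\le i<m.$$

These are the regular FBOPs. We write $\widehat\psi_m(\lambda):=\lambda^m\psi_m(1/\lambda)$, and similarly $\widehat\varphi_m$. Moreover, $\chi_m\in\mathcal P_{m-1}$ denotes the first column of $T_{m-1}^{-1}$, and $\chi_0:=0$.

If all $T_m$ are nonsingular, the Szegö recursions read

$$\varphi_{m+1}=\lambda\varphi_m-\alpha_m\widehat\psi_m,\qquad\widehat\psi_{m+1}=\widehat\psi_m-\beta_m\lambda\varphi_m,\qquad\delta_{m+1}=\delta_m(1-\alpha_m\beta_m).\tag{2.1}$$

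Here $\delta_m=\langle\psi_m,\varphi_m\rangle$ are the *pivots*, and $\alpha_m=\langle1,\lambda\varphi_m\rangle/\delta_m$, $\beta_m=\langle\lambda\psi_m,1\rangle/\delta_m$ are the *reflection coefficients*. In this case, $\det T_m=\delta_0\cdots\delta_m$ and $\chi_{m+1}=\widehat\psi_m/\delta_m$.

We also use the inversion formula of [10, Part I], which holds whenever $T_{m-1}$ is nonsingular:

$$\sum_{i,j=0}^{m-1}(T_{m-1}^{-1})_{ij}\lambda^i\mu^{m-1-j}=\frac{\chi_m(\lambda)\varphi_m(\mu)-\varphi_m(\lambda)\chi_m(\mu)}{\mu-\lambda}.$$

The right-hand side is bilinear and alternating in the two polynomials, and two monomials yield a matrix of norm at most one. Thus, for every constant $2\times2$ matrix $W$,

$$|\det W|\,\|T_{m-1}^{-1}\|\le(m+1)\,\|W(\varphi_m,\chi_m)^T\|^2.\tag{2.2}$$

### 2.3 The Algorithm of Freund and Zha

Let $0=n_0<n_1<\dots<n_L=N$, where the accepted submatrices $T_{n_l-1}$, $l\ge1$, are nonsingular. Block $l$ consists of the indices $n_l\le j<n_{l+1}$. For each of them, Algorithm 6.1 of [8] constructs monic polynomials $\varphi_j,\psi_j$, which are collected in rows $\Phi^{(l)},\Psi^{(l)}$. Set

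$$\widehat\Psi^{(l)}:=\lambda^{n_{l+1}-1}\Psi^{(l)}(1/\lambda),\qquad F^{(l)}:=[\langle\lambda^i,\varphi_j\rangle],\qquad G^{(l)}:=[\langle\psi_i,\lambda^j\rangle],$$

with $i,j$ in block $l$. With $\rho_j:=\langle1,\lambda\varphi_j\rangle$ and the last unit vector $e_*$, the recurrences are

$$\varphi_{j+1}=\begin{cases}\lambda\varphi_j-\rho_j\widehat\Psi^{(l-1)}(G^{(l-1)})^{-T}e_*,&j+1<n_{l+1},\\[2pt]\lambda\varphi_j-\rho_j\widehat\Psi^{(l)}(G^{(l)})^{-T}e_*-\Phi^{(l)}(F^{(l)})^{-1}ZF^{(l)}e_*,&j+1=n_{l+1}.\end{cases}\tag{2.3}$$

Those for $\psi_{j+1}$ are obtained by exchanging $\varphi$ with $\psi$, $F$ with $G^T$, and $\rho_j$ with $\tau_j:=\langle\lambda\psi_j,1\rangle$. The matrices $F^{(l)},G^{(l)}$ are updated by [8, Lemma 5.2 and (5.24)]. From a polynomial in block $l$, these updates read only the constant coefficient and the coefficients of index at least $n_l$. The solution is updated by

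$$x\leftarrow x+\Phi^{(l)}y,\qquad F^{(l)}y=[\,b_i-\langle\lambda^i,x\rangle\,]_{n_l\le i<n_{l+1}}.\tag{2.4}$$

A block is closed when two tests are passed [8, Section 6.3]:

- The Schur complement $\Gamma^{(l)}$ of $T_{n_l-1}$ in $T_{n_{l+1}-1}$ has condition number at most $2\,\mathtt{COND}$. For a scalar, this number is defined as the reciprocal of its modulus.
- The coefficient vectors in the second line of (2.3), and in its counterpart for $\psi$, have 1-norm at most $2\,\mathtt{GFACTOR}$.

The first block is the best-conditioned leading submatrix of order at most $h_{\max}$, the maximal step length. Initially, $\mathtt{COND}$ is its condition number and $\mathtt{GFACTOR}=1$.

## 3 A Counterexample to Stability

**Theorem 3.1** *Let $t_1=t_{-1}=1$, let all other $t_j$ vanish, let $N\ge10$ be even, and let $b$ be the last unit vector. For $h_{\max}\ge2$, Algorithm 6.1 of [8] accepts exactly the submatrices of even order, and these have condition number at most $N+1$. Suppose that the coefficient of $\lambda^4$ in $\varphi_8$ is computed with relative error $\varepsilon$, and that all other operations are exact. Then the computed solution $\tilde x$ satisfies*

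$$\frac{\|\tilde x-x\|}{\|x\|}\ge\frac{|\varepsilon|}{2N}\,(1+\sqrt2)^{N/2-6}.\tag{3.1}$$

*Proof.* The leading submatrix of order $m$ has the eigenvalues $2\cos(j\pi/(m+1))$, $1\le j\le m$. It is singular for odd $m$, and its condition number is at most $m+1$ for even $m$. With $n_l=2l$, substitution into (2.3) gives

$$\varphi_{2l}=\psi_{2l}=\sum_{j=0}^l(-1)^{l-j}\lambda^{2j},\qquad\varphi_{2l+1}=\psi_{2l+1}=\lambda^{2l+1},$$

$$\rho_{2l}=\tau_{2l}=(-1)^l,\qquad\rho_{2l+1}=\tau_{2l+1}=0,\qquad F^{(l)}=G^{(l)}=\Gamma^{(l)}=\begin{bmatrix}0&1\\1&0\end{bmatrix}.\tag{3.2}$$

Thus $\mathtt{COND}=1$, every step of length one is rejected, and every step of length two is accepted. For $l\ge1$, the recurrences (2.3) become

$$\varphi_{2l+1}=\lambda\varphi_{2l}-(-1)^l\lambda\widehat\psi_{2l-2},\qquad\varphi_{2l+2}=\lambda\varphi_{2l+1}-\varphi_{2l},\tag{3.3}$$

together with the same relations with $\varphi$ and $\psi$ exchanged.

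We claim that the error does not change the quantities (3.2). As long as these are unchanged, (3.3) shows that the errors in $\varphi_{2l},\psi_{2l}$ involve only the powers $\lambda^4,\dots,\lambda^{2l-4}$. Those in $\varphi_{2l+1},\psi_{2l+1}$ involve only $\lambda^5,\dots,\lambda^{2l-3}$. For our matrix, $\rho_j=\varphi_j(0)$ and $\tau_j=\psi_j(0)$. Hence neither these numbers nor the updates of the small matrices read an erroneous coefficient, and the claim follows by induction.

Let $p_l$ and $q_l$ be the errors in $\varphi_{2l}$ and $(-1)^l\widehat\psi_{2l}$. By (3.3), for $l\ge4$,

$$p_{l+1}=(\lambda^2-1)p_l+\lambda^2q_{l-1},\qquad q_{l+1}=(\lambda^2-1)q_l+\lambda^2p_{l-1},$$

where $p_4=\varepsilon\lambda^4$ and $p_3=q_3=q_4=0$. At $\lambda=\mathrm i$, the values $\Sigma_l$ of $p_l+q_l$ and $\Delta_l$ of $p_l-q_l$ satisfy

$$\Sigma_{l+1}=-2\Sigma_l-\Sigma_{l-1},\qquad\Delta_{l+1}=-2\Delta_l+\Delta_{l-1}.$$

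Hence $\Sigma_l=(-1)^l(l-3)\varepsilon$ and $\Delta_l=(-1)^lP_{l-3}\,\varepsilon$, where $P_0=0$, $P_1=1$, and $P_{j+1}=2P_j+P_{j-1}$. Since $P_j\ge(1+\sqrt2)^{j-2}$ for $j\ge1$, we obtain

$$|p_l(\mathrm i)|\ge\tfrac12|\varepsilon|(1+\sqrt2)^{l-5}.$$

For our right-hand side, (2.4) leaves $x=0$ until the last block, $l=N/2-1$, and then returns the computed $\varphi_{2l}$. Now $\|\tilde x-x\|\ge|p_l(\mathrm i)|/\sqrt N$ and $\|x\|\le\sqrt N$, which gives (3.1). □

For $|\varepsilon|=2^{-53}$, the bound (3.1) exceeds one at $N=110$.

REMARK. We chose integer entries to keep the formulas short. A diagonal unitary similarity carries the computation over to $t_1=\omega$, $t_{-1}=\bar\omega$ with $|\omega|=1$, where the arithmetic is inexact in general.

The source of the instability is redundancy. The exact polynomials satisfy $\varphi_{2l}=(-1)^l\widehat\psi_{2l}$, but the algorithm computes the two sides separately, and (3.3) amplifies their difference.

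## 4 A Look-Ahead Algorithm without Parasitic Solutions

### 4.1 The Algorithm

The following algorithm passes only $\varphi_m$ and $\chi_m$ from one block to the next.

**Algorithm 4.1**

0) *Set $\varphi=1$, $\chi=0$, $x=0$.*

*For $l=0,1,\dots,L-1$, with $m=n_l$ and $h=n_{l+1}-n_l$, do:*

1) *For $0\le i<h$, compute $r_i=\langle\lambda^{m+i},\varphi\rangle$ and $s_i=\langle\lambda^{m+i},\chi\rangle$. If $m=0$, replace $s_0$ by $-1$.*

2) *Set $\varphi^{(0)}=\varphi$ and $f_0=r$. For $0\le j<h$, let $\gamma_j$ be the coefficient of $\lambda^{m-1}$ in $\varphi^{(j)}$, and compute*

$$\rho_j=\langle1,\lambda\varphi^{(j)}\rangle,\qquad\varphi^{(j+1)}=\lambda\varphi^{(j)}-\gamma_j\varphi-\rho_j\chi,\qquad f_{j+1}=Zf_j-\gamma_jr-\rho_js.$$

3) *Set $\Gamma=[\,f_0\ \cdots\ f_{h-1}\,]$ and $\Phi=[\,\varphi^{(0)}\ \cdots\ \varphi^{(h-1)}\,]$. Using a Householder QR factorization, solve*

$$\Gamma c=f_h,\qquad\Gamma d=s,\qquad\Gamma y=[\,b_{m+i}-\langle\lambda^{m+i},x\rangle\,]_{0\le i<h}.$$

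4) *Set $\varphi\leftarrow\varphi^{(h)}-\Phi c$, $\ \chi\leftarrow\chi-\Phi d$, $\ x\leftarrow x+\Phi y$.*

Note that $\varphi^{(j)}=\lambda^{m+j}+w_j$ with $w_j\in\mathcal P_{m-1}$, and only $w_j$ is computed. A step of length $h$ costs $\mathcal O(Nh+h^3)$ operations, which is the same order as in [8].

### 4.2 Properties

For a polynomial $g$, set $Rg:=\sum_{i\ge0}\langle\lambda^i,g\rangle\lambda^i$. Then

$$R(\lambda g)=\lambda Rg+\langle1,\lambda g\rangle.\tag{4.1}$$

By a *pair of degree $m$* we mean any $E=(\varphi,\chi)^T$ with $\varphi$ monic of degree $m$ and $\chi\in\mathcal P_{m-1}$. We define

$$Q(E):=(R\varphi,\ R\chi-1)^T,\qquad e(E):=Q(E)\bmod\lambda^m.$$

Thus $e(E)$ is the residual in the equations that define $\varphi_m$ and $\chi_m$. It is essential that the next lemma does not require this residual to vanish.

**Lemma 4.2** *Apply one step of Algorithm 4.1 exactly to any pair $E$ of degree $m$, and assume that $\Gamma$ is nonsingular. Then there is a $2\times2$ matrix $\Theta$ with entries in $\mathcal P_h$ such that the new pair $E'$ satisfies*

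$$E'=\Theta E,\qquad Q(E')=\Theta\,Q(E),\qquad e(E')=\Theta\,e(E),\qquad\det\Theta=\lambda^h.$$

*Proof.* Define rows of polynomials by $\pi_0=(1,0)$ and $\pi_{j+1}=\lambda\pi_j-(\gamma_j,\rho_j)$. Regard $r,s$ as elements of $\mathcal P_{h-1}$. By induction and (4.1),

$$\varphi^{(j)}=\pi_jE,\qquad R\varphi^{(j)}=\pi_jQ(E),\qquad f_j\equiv\pi_j(r,s)^T\pmod{\lambda^h}.\tag{4.2}$$

Let $\Theta$ have the rows

$$\pi_h-\sum_{j<h}c_j\pi_j\qquad\text{and}\qquad(0,1)-\sum_{j<h}d_j\pi_j.\tag{4.3}$$

The first two assertions follow from (4.2). By the choice of $c$ and $d$,

$$\Theta\,(r,s)^T\equiv0\pmod{\lambda^h}.\tag{4.4}$$

Moreover, $Q(E)\equiv e(E)+\lambda^m(r,s)^T\pmod{\lambda^{m+h}}$, and $\Theta e(E)$ has degree less than $m+h$. This gives the third assertion.

Next, set $v:=(\sum_j\rho_j\lambda^{-j-1},\ 1-\sum_j\gamma_j\lambda^{-j-1})^T$. Then $\pi_j$ is the polynomial part of $\lambda^j(v_2,-v_1)$, so that $\pi_jv=\mathcal O(1/\lambda)$ as $\lambda\to\infty$. Therefore

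$$\Theta\begin{bmatrix}1&v_1\\0&v_2\end{bmatrix}=\begin{bmatrix}\lambda^h+\mathcal O(\lambda^{h-1})&\mathcal O(1/\lambda)\\\mathcal O(\lambda^{h-1})&1+\mathcal O(1/\lambda)\end{bmatrix},$$

and $\det\Theta$ is monic of degree $h$. We have $(r_0,s_0)\ne0$, since otherwise the first row of $\Gamma$ would vanish. Multiplying (4.4) by the adjugate of $\Theta$ now shows that $\lambda^h$ divides $\det\Theta$. □

If $e(E)=0$, then (4.2) shows that $\langle\lambda^i,\varphi^{(j)}\rangle=0$ for $0\le i<m$, and that $\Gamma=[\langle\lambda^{m+i},\varphi^{(j)}\rangle]$. Hence $\Gamma$ is the Schur complement of $T_{m-1}$ in $T_{m+h-1}$. By induction, Algorithm 4.1 is well defined in exact arithmetic, it generates the pairs $E_l:=(\varphi_{n_l},\chi_{n_l})^T$, and it solves (1.1). We denote its transfer matrices by $\Theta_l$. Since $E_0\wedge Q(E_0)=-1$, Lemma 4.2 gives

$$E_l\wedge Q(E_l)=-\lambda^{n_l}.\tag{4.5}$$

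### 4.3 Rounding Errors

**Theorem 4.3** *There is an absolute constant $C$ with the following property. Let $\|T_n\|\le1$, let the indices $n_l$ be given, and set $B:=\max_{l\ge1}\|T_{n_l-1}^{-1}\|$. If $(NB)^C\mathbf u\le1$, then Algorithm 4.1 runs to completion in floating-point arithmetic, and*

$$\|\tilde x-x\|\le(NB)^C\,\mathbf u\,\|x\|.$$

*Proof.* Set $M:=NB\ge2$. The constants $c_0,c_1,\dots$ below are absolute, and $C$ is chosen last.

*A single step.* Let $\tilde E=(\tilde\varphi,\tilde\chi)^T$ be a pair of degree $m=n_l$, and put $\vartheta:=\|\tilde E-E_l\|$. We claim that there are $c_0,c_1$ such that, if $\vartheta\le M^{-c_0}$, the exact update of $\tilde E$ is defined, and all quantities occurring in it

- have norm at most $M^{c_1}$,
- differ from those in the exact update of $E_l$ by at most $M^{c_1}\vartheta$,
- differ from those in the floating-point update of $\tilde E$ by at most $M^{c_1}\mathbf u$.

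The only recursion with feedback is the one for $w_j$, which is void if $m=0$. It reads

$$w_{j+1}=\tilde Aw_j-t_{-m-j-1}\tilde\chi,\qquad\tilde Aw:=\lambda w-[w]_{m-1}\tilde\varphi-\langle1,\lambda w\rangle\tilde\chi,$$

where $[w]_{m-1}$ is the coefficient of $\lambda^{m-1}$. Let $A$ be the same operator formed with $E_l$. By (4.1), $T_{m-1}A=ZT_{m-1}$. Also, $\|\tilde A-A\|\le2\vartheta$. Hence

$$\|\tilde A^j\|\le B(1+2B\vartheta)^j\le3B\qquad(0\le j\le N),$$

provided that $2M\vartheta\le1$. As $\|E_l\|\le2B$, induction on $j$ gives the three assertions for $w_j,\gamma_j,\rho_j$. They are clear for $r$ and $s$, and they follow for $f_j$ because $\|Z\|\le1$.

For the input $E_l$, the matrix $\Gamma^{-1}$ is a submatrix of $T_{m+h-1}^{-1}$, so its norm is at most $B$. For the input $\tilde E$, its norm is therefore at most $2B$ if $c_0$ is large enough. Solution by Householder QR has a normwise relative backward error of at most $\mathbf u$ times a fixed polynomial in $h$ [11, Chapter 19]. This gives the assertions for $c$, $d$, and the new pair, and the claim is proved.

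*Accumulation.* Let $\tilde E_j$ be the computed pairs, and assume that $\|\tilde E_j-E_j\|\le M^{-c_0}$ for all $j\le l$. For any pair $E$, consider the three polynomials

$$E\wedge Q(E),\qquad E\wedge e(E),\qquad Q(E)\wedge e(E).\tag{4.6}$$

Initially, they equal $-1,0,0$. By Lemma 4.2, an exact step multiplies each of them by $\lambda^h$, which has modulus one on the unit circle. The maps $Q$ and $e$ are affine, with linear parts of norm at most $2N$. By the claim, the rounding errors of one step thus change (4.6) by at most $M^{c_2}\mathbf u$, uniformly on the circle.

For $\tilde E_{l+1}$, the polynomials (4.6) consequently equal $-\lambda^{n_{l+1}},0,0$ on the circle, up to errors of at most $NM^{c_2}\mathbf u\le1/2$. The identity

$$(E\wedge Q)\,e=(E\wedge e)\,Q-(Q\wedge e)\,E$$

now yields $\|e(\tilde E_{l+1})\|\le M^{c_3}\mathbf u$. The components of this residual are the products of $T_{n_{l+1}-1}$ with the components of $\tilde E_{l+1}-E_{l+1}$. Hence

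$$\|\tilde E_{l+1}-E_{l+1}\|\le M^{c_3+1}\mathbf u\le M^{-c_0},$$

which closes the induction. By the claim, all computed $\Phi$ and $\Gamma$ are within $M^{c_4}\mathbf u$ of the exact ones.

*The solution.* Suppose that $\|\tilde x\|\le2B\|b\|$ before a step. With exact $\Phi$ and $\Gamma$, the exact update of $\tilde x$ preserves the residual in the first $m$ rows and annihilates it in the next $h$ rows. The computed update does the same up to $M^{c_5}\mathbf u\|b\|$. Thus the residual in the rows treated so far is at most $NM^{c_5}\mathbf u\|b\|$, and the error is at most $M^{c_5+1}\mathbf u\|b\|$. This maintains the bound on $\|\tilde x\|$. Since $\|b\|\le\|x\|$, it also proves the theorem. □

## 5 What Local Tests Guarantee

It remains to ask how large $B$ can be when the accepted submatrices are chosen from local information. In this section, all quantities are exact, and $\|T_n\|\le1$.

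### 5.1 Large FBOPs Force Many Small Singular Values

**Lemma 5.1** *Let $1\le k\le m\le N-k$, and let $g=\sum g_j\lambda^j\in\mathcal P_m$ satisfy $\langle\lambda^i,g\rangle=0$ for $1\le i<m$. If $|g_j|\le H$ and $|\langle\lambda^{m+j},g\rangle|\le H$ for $0\le j<k$, then*

$$\sigma_k(T_{m-1})\,\|g\|\le(2N)^kH.$$

*Proof.* For $f\in\mathcal P_{N-1}$ and $\zeta\in\mathbb C$, we have

$$\|(\lambda-\zeta)f\|\ge\frac{\max(1,|\zeta|)}N\|f\|\ge\frac{1+|\zeta|}{2N}\|f\|.$$

For $|\zeta|\ge1$, this follows by multiplying with the first $N$ terms of the Taylor series of $1/(\lambda-\zeta)$. For $|\zeta|<1$, it follows by reversal.

Let $p=\sum_{j=1}^kp_j\lambda^{-j}$ with $\|p\|=1$. Factoring $\lambda^kp\in\mathcal P_{k-1}$ and applying this inequality to each factor, we obtain

$$\|pg\|\ge\nu:=(2N)^{1-k}\|g\|.$$

Write $pg=y+y_-$, where $y\in\mathcal P_{m-1}$ and $y_-$ contains the negative powers. Only $g_0,\dots,g_{k-1}$ contribute to $y_-$, so $\|y_-\|\le kH$. For $0\le i<m$,

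$$\langle\lambda^i,y\rangle=\sum_{j=1}^kp_j\langle\lambda^{i+j},g\rangle-\langle\lambda^i,y_-\rangle.$$

As a vector indexed by $i$, the sum has norm at most $kH$. The last term is the product of $y_-$ with a submatrix of $T_n$, because $m+k\le N$. Hence $\|T_{m-1}y\|\le2kH$.

If $\nu>2kH$, then $\|y\|\ge\nu/2$ for every such $p$. The linear map $p\mapsto y$ then has a $k$-dimensional range, and the minimax principle gives $\sigma_k(T_{m-1})\,\nu\le4kH$. If $\nu\le2kH$, the same inequality holds because $\sigma_k(T_{m-1})\le1$. Finally, $4k\le2N$. □

The next lemma derives the hypotheses of Lemma 5.1 from bounds on single transfer matrices.

**Lemma 5.2** *Let $J\le L$ and $\Lambda\ge1$. Let $W_1,\dots,W_J$ be nonsingular constant matrices with $W_lE_l(0)=(0,1)^T$. Assume that, for $|\lambda|\le1$, the vector $W_1E_1(\lambda)$ and the matrices*

$$\Xi_l(\lambda):=W_{l+1}\Theta_l(\lambda)W_l^{-1},\qquad1\le l<J,$$

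*have norm at most $\Lambda$. If $1\le k\le n_l\le n_J-k$, then*

$$\sigma_k(T_{n_l-1})\,\|W_lE_l\|\le(N\Lambda)^{Ck}\,(1+|\det W_l|).$$

*Proof.* The matrix $\Xi_j(0)$ is singular by Lemma 4.2, and it fixes $(0,1)^T$. Hence

$$\Xi_j(0)=\begin{bmatrix}0&0\\\xi&1\end{bmatrix},\qquad|\xi|\le\Lambda,$$

which is a contraction for the norm $\Lambda|v_1|+|v_2|$. By the Schwarz lemma, $\|\Xi_j(\lambda)-\Xi_j(0)\|\le2\Lambda|\lambda|$. In the weighted norm, $\Xi_j(\lambda)$ is thus bounded by $1+4\Lambda^2|\lambda|$.

It follows that, on the disk $|\lambda|\le\varrho:=1/(4N\Lambda^2)$, every product of consecutive matrices $\Xi_j$ has Euclidean norm at most $6\Lambda$. Each $W_jE_j(\lambda)$ has norm at most $6\Lambda^2$ there. By Cauchy's estimates, the coefficient of $\lambda^j$ in $X:=W_lE_l$ has norm at most $6\Lambda^2\varrho^{-j}$.

Now put $m=n_l$ and $W_lQ(E_l)=\lambda^mY$. If $g$ is a component of $X$, then $\langle\lambda^i,g\rangle=0$ for $1\le i<m$, and the numbers $\langle\lambda^{m+j},g\rangle$ are the coefficients of the corresponding component of $Y$. By (4.5), $X\wedge Y=-\det W_l$.

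Let $\theta=(\theta_1,\theta_2)$ be the second row of $\Xi_{J-1}\cdots\Xi_l$. Then $\theta X$ is the second component of $W_JE_J$, and it equals one at the origin. By the Schwarz lemma, $|\theta X|\ge1/2$ for $|\lambda|\le\varrho':=\varrho/(14\Lambda^2)$. Similarly, $\lambda^m\theta Y$ is a component of $W_JQ(E_J)$, which is divisible by $\lambda^{n_J}$. Hence $\theta Y\equiv0\pmod{\lambda^k}$. From the identity

$$(\theta X)\,Y-(\theta Y)\,X=(X\wedge Y)\,(-\theta_2,\theta_1)^T$$

we conclude that

$$Y\equiv\frac{\det W_l}{\theta X}\,(\theta_2,-\theta_1)^T\pmod{\lambda^k}.$$

For $j<k$, the coefficient of $\lambda^j$ in $Y$ therefore has norm at most $12\Lambda|\det W_l|(\varrho')^{-j}$. It remains to apply Lemma 5.1 to both components of $X$, with

$$H=12\Lambda^2(1+|\det W_l|)(56N\Lambda^4)^k.\qquad\square$$

### 5.2 The Square-Root Law

The *local quantities* of a step of Algorithm 4.1 are the constant terms $\varphi(0),\chi(0)$ of its input, the scalars $r_i,s_i,\gamma_j,\rho_j$, and $\|\Gamma^{-1}\|$. The cost of inspecting them depends only on the length of the step.

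**Theorem 5.3** *Let $\|T_n\|\le1$ and $K\ge2$.*

a) *Assume that, for steps of arbitrary lengths, all local quantities of Algorithm 4.1 have modulus at most $K$. Let $k\ge1$ and $0<\sigma\le1$ be such that each accepted submatrix has fewer than $k$ singular values below $\sigma$. Then*

$$\|T_{n_l-1}^{-1}\|\le(NK)^{Ck}\sigma^{-2},\qquad1\le l\le L.\tag{5.1}$$

*Without any assumption on the singular values, all accepted submatrices satisfy the bound* (1.2).

b) *Assume that $|\delta_j|\ge1/K$ for $0\le j\le n$, and that $|\alpha_j|,|\beta_j|\le K$ for $0\le j<n$. Then all of $T_0,\dots,T_n$ satisfy the bound* (1.2).

*Proof.* a) By (4.2) and (4.3), $\|\Theta_j(\lambda)\|\le(NK)^C$ for $|\lambda|\le1$. In particular,

$$\|E_{j+1}\|\le(NK)^C\|E_j\|.\tag{5.2}$$

If $l\le2k$, then (5.1) follows from (5.2) and (2.2), so let $l>2k$.

In each step, (4.5) gives $\varphi(0)s_0-\chi(0)r_0=-1$. Thus $1/(2K)\le\|E_j(0)\|\le2K$ for $j<L$. We can therefore choose $W_j$ as a unitary matrix divided by $\|E_j(0)\|$, and apply Lemma 5.2 with $J=l-1$ and $\Lambda=(NK)^C$. Since $k\le n_{l-1-k}\le n_{l-1}-k$, we obtain

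$$\|E_{l-1-k}\|\le(NK)^{Ck}/\sigma.$$

Applying (5.2) $k+1$ times, and then (2.2), proves (5.1).

The determinant of an accepted submatrix is a product of determinants of Schur complements $\Gamma$, so its modulus is at least $K^{-N}$. Its singular values are at most one. Hence fewer than $k$ of them lie below $K^{-N/k}$, and we may always take $\sigma=K^{-N/k}$. The choice

$$k=\Big\lceil\sqrt{N\log K/\log(NK)}\,\Big\rceil\tag{5.3}$$

gives (1.2).

b) It suffices to consider $T_n$. Here $n_m=m$, and we take

$$W_m=\begin{bmatrix}1&\alpha_{m-1}\delta_{m-1}\\0&\delta_{m-1}\end{bmatrix},\qquad1\le m\le N.$$

By (2.1) and (4.1),

$$W_mE_m=\begin{bmatrix}\lambda\varphi_{m-1}\\\widehat\psi_{m-1}\end{bmatrix},\qquad W_mQ(E_m)=\begin{bmatrix}\lambda R\varphi_{m-1}\\R\widehat\psi_{m-1}-\delta_{m-1}\end{bmatrix}.$$

These two vectors are linearly independent for $\lambda\ne0$, and both are advanced by the same matrix. Therefore

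$$\Xi_m=\begin{bmatrix}\lambda&-\alpha_{m-1}\lambda\\-\beta_{m-1}&1\end{bmatrix},$$

and Lemma 5.2 applies with $J=N$ and $\Lambda=2K$.

Let $k$ be given by (5.3). If $N\le3k$, then $\|W_NE_N\|\le(2K)^{3k}$. Otherwise, note that

$$\prod_{N-2k<m\le N-k}|\delta_{m-1}|=\frac{|\det T_{N-k-1}|}{|\det T_{N-2k-1}|}\le K^N.$$

Hence $|\det W_m|\le K^{N/k}$ for some $m$ in this range. As in part a), $\sigma_k(T_{m-1})\ge K^{-N/k}$. Lemma 5.2 at this index, followed by at most $2k$ steps, gives

$$\|W_NE_N\|\le(NK)^{Ck}K^{2N/k}.$$

In both cases, (2.2) and $|\det W_N|\ge1/K$ yield (1.2). □

By (5.1), local tests give a polynomial guarantee whenever the number of small singular values stays bounded. In general, Theorems 4.3 and 5.3 combine as follows.

**Corollary 5.4** *Assume that $\|T_n\|\le1$, and that the exact local quantities are bounded as in Theorem 5.3 a), or that all steps have length one and the hypotheses of Theorem 5.3 b) hold. Then Algorithm 4.1 attains relative error $\varepsilon\in(0,1)$ with*

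$$\mathcal O\Big(\sqrt{N\log K\,\log(NK)}+\log(1/\varepsilon)\Big)$$

*bits of precision.*

REMARK. Part a) monitors the multipliers inside a block, whereas the tests of [8] do not. This difference matters. Let $T_n$ be upper triangular with $\sum_jt_{-j}z^j=(1+e^{4z})/2$, truncated after degree $n$, and let $n_l=2l$. Then $\|T_n\|\le e^4$. The first row of $T_n^{-1}$ consists of the Taylor coefficients $c_j$ of $1-\tanh2z$. For $l\ge1$, one has $\rho_j=-c_{j+1}$, $\tau_j=0$, $F^{(l)}=I$, and $G^{(l)}=\Gamma^{(l)}=T_1$. Since $c_j=0$ for even $j>0$, all coefficient vectors tested at the end of these blocks vanish. Nevertheless, $|c_j|$ grows like $(4/\pi)^j$ for odd $j$.

## 6 Sharpness of the Square-Root Law

We now show that a loss of order $\exp(c\sqrt N)$ does occur, even for well-conditioned systems.

**Theorem 6.1** *For each $\varepsilon>0$, there is a $c>0$ such that, for all sufficiently large even $N$, there is a complex symmetric Toeplitz matrix $T_n$ with the following properties.*

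(i) *$\|T_n\|\le2$ and $\|T_n^{-1}\|\le7$.*

(ii) *$|\delta_m-1|\le\varepsilon$ for $m\le n$, and $|\alpha_m|=|\beta_m|\le\varepsilon$ for $m<n$.*

(iii) *$\|T_d^{-1}\|\ge e^{c\sqrt N}$ for some $d<n$.*

(iv) *If all steps have length one, then, for a suitable $b$, a single relative error $\mathbf u$ in the update* (2.4) *causes a relative error of at least $e^{c\sqrt N}\mathbf u$ in the solution. The same holds for Algorithm 4.1.*

*Proof.* Integrals are taken with respect to normalized arc length on the circle $\lambda=e^{\mathrm i\theta}$. For integers $k\ge1$ and $s\ge2$, set

$$D:=\frac{1+\lambda+\dots+\lambda^{s-1}}s,\qquad w:=(1-|D|^2)^k,\qquad d:=k(s-1),\qquad G:=\exp\int\log w.$$

Then $w$ is a trigonometric polynomial of degree $d$ with $0\le w\le1$. For $|\theta|\le2\pi/s$, the expression

$$1-|D|^2=\frac4{s^2}\sum_{j=1}^{s-1}(s-j)\sin^2(j\theta/2)$$

is bounded below by a constant multiple of $s^2\theta^2$. For $2\pi/s\le|\theta|\le\pi$, we have $|D|^2\le1/4$. Since $\int|D|^2=1/s$, it follows that $G\ge e^{-C_1k/s}$ with an absolute constant $C_1\ge2$.

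Fix a small $\eta\in(0,1/2]$, to be chosen in terms of $\varepsilon$, and set $s:=\lceil C_1k/\eta^2\rceil$. Then $\int w\ge G\ge1-\eta^2$. Put $\ell:=N/2$, and take $k$ maximal subject to $2d<\ell$. For large $N$, $k$ is at least a constant multiple of $\eta\sqrt N$. We define $t_j:=\int a\lambda^{-j}$, where

$$a:=w+\mathrm iv,\qquad v:=2(1-w)\cos\ell\theta.$$

As $a$ is even, $T_n$ is symmetric and $\alpha_m=\beta_m$. The Hermitian part of $T_m$ is generated by $w$ and is positive definite, so all $T_m$ are nonsingular. For $m\le d$, the term $v$ does not contribute to $T_m$.

(i) We have $|a|\le2$. Let $y\in\mathcal P_n$ be a unit vector, and put $\tau:=\|T_ny\|$. Then $\|wy\|^2\le\int w|y|^2\le\tau$. The Toeplitz matrix of order $2\ell$ generated by $2\mathrm i\cos\ell\theta$ is unitary, and $|a-2\mathrm i\cos\ell\theta|\le\sqrt5\,w$. Thus $1\le\tau+\sqrt{5\tau}$, which implies $\tau>1/7$.

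(ii) By the Fejér–Riesz theorem, $w=|p|^2$, where $p\in\mathcal P_d$ has no zeros in the open unit disk and $p(0)=\sqrt G$. Set $f:=p\widehat\psi_m$, so that $f(0)=\sqrt G$. The equations for $\widehat\psi_m$ state that

$$\int a\,\widehat\psi_m\,\bar q=\delta_m\,\overline{q(0)}\qquad\text{for all }q\in\mathcal P_m.\tag{6.1}$$

Taking $q=\widehat\psi_m$ gives $\|f\|^2=\operatorname{Re}\delta_m$. If $m\le d$, then $T_m$ is positive definite, and $G\le\delta_m\le t_0\le1$. If $m>d$, we take $q=p$ in (6.1) and obtain

$$\sqrt G\,(\delta_m-G)=\int f\,\overline{(p^2-G)}+\mathrm i\int v\,\widehat\psi_m\,\bar p.$$

Here $\|p^2-G\|^2\le1-G^2\le2\eta^2$ and $\|v\|^2\le4\int(1-w)\le4\eta^2$. Hence

$$\sqrt G\,|\delta_m-G|\le4\eta\|f\|\le4\eta|\delta_m|^{1/2}.$$

In both cases, $\delta_m=1+\mathcal O(\eta)$, uniformly in $m$ and $N$.

It follows that $\|f-\sqrt G\|^2=\operatorname{Re}\delta_m-G=\mathcal O(\eta)$. Also, $\|p-\sqrt G\|\le\eta$. For $m\ge1$, the coefficient of $\lambda^m$ in $\widehat\psi_m-1\in\mathcal P_m$ is $-\beta_{m-1}$. Jensen's formula and Jensen's inequality give

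$$\sqrt G\,|\beta_{m-1}|\le\exp\int\log|p(\widehat\psi_m-1)|\le\|f-p\|=\mathcal O(\sqrt\eta).$$

This proves (ii) if $\eta$ is small enough.

(iii) The polynomial $y=D^k\in\mathcal P_d$ satisfies $y(1)=1$, so $\|y\|^2\ge1/N$. On the other hand,

$$\int w|y|^2=\int\big(|D|^2(1-|D|^2)\big)^k\le4^{-k}.$$

Since $T_d$ is positive definite, $\|T_d^{-1}\|\ge4^k/N$.

(iv) Let $b$ be a unit eigenvector for the smallest eigenvalue of $T_d$, padded with zeros. The intermediate solution of order $d+1$ has an entry of modulus at least $4^kN^{-3/2}$. A relative error $\mathbf u$ in this entry produces a residual of modulus at least $t_0\mathbf u4^kN^{-3/2}$ in the corresponding row, where $t_0\ge3/4$. The later updates do not change the residual in rows $0,\dots,d$. By (i), the final relative error is at least one fourteenth of this residual. Since $k$ is of order $\sqrt N$, both (iii) and (iv) follow. □

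For $\varepsilon\le1/2$, these matrices never trigger a look-ahead step in the strategy of [8] after its first block. Indeed, $\mathtt{COND}\ge1$ because $t_0\le1$, and both tests are then passed by (ii).

## 7 Concluding Remarks

The look-ahead Levinson algorithm of [8] has two separate sources of error. Its recurrences can lose a number of digits proportional to $N$ when look-ahead steps follow one another. This loss is removed by carrying two polynomials between blocks. Its tests on pivots and reflection coefficients can overlook a loss of order $\sqrt N$ digits. This affects every strategy that accepts steps whose data are close to those of the identity matrix. However, once these tests are passed with fixed thresholds, the Toeplitz structure limits the loss to $\mathcal O(\sqrt{N\log N})$ digits.

We have not closed the gap of $\sqrt{\log N}$ between Theorems 5.3 b) and 6.1. Our lower bounds concern admissible rounding errors in the standard model, rather than a particular machine arithmetic. Finally, Corollary 5.4 assumes bounds on the exact local quantities for given steps. It does not analyze a rule that adapts its thresholds during the computation.
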